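# Near-optimal least squares fitting by regularized gradient descent with many normal functions of comparable weight

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 65K10, 90C26, 41A25

**Keywords:** Nonlinear least squares data fitting; Gradient descent; Mixture of normal components; Initial approximation; Local minima

## Abstract

A Lipschitz frequency curve on a bounded range is fitted with a sum of $I$ weighted normal functions. Locations, widths and weights are all adjusted, with the ratio of any two weights kept bounded. The squared error is supplemented by a charge on mass outside the range and by a width penalty with coefficient $\lambda\in(0,1]$. It is proved that the gradient descent (GD) method with a sufficiently small fixed step converges, from almost every initial approximation, to a fit whose error tends to zero with $\ln^2(3I/\lambda)/I$. If the curve is bounded below by a multiple of the distance to the ends of the range, the squared error of this fit is within a factor $O(\ln^3(3I/\lambda))$ of the smallest that any such sum can attain. An error bound is also proved for positive periodic Lipschitz data and spherical components in any dimension.

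## 1. Introduction

The grain-size curve of a sediment records the processes that carried and deposited it. Several processes usually act together, so the curve is commonly described by a mixture of simple components [1,2]. For lognormal components, with $x$ the logarithm of the grain size, the fitting function is

$$f(x)=\sum_{i=1}^I c_i\varphi_i(x),\qquad \varphi_i(x)=\frac1{\sqrt{2\pi}\,\delta_i}\exp\Big[-\frac{(x-a_i)^2}{2\delta_i^2}\Big],\tag{1.1}$$

where $a_i$, $\delta_i$ and $c_i$ are the location, width and weight of component $i$.

Chen, Lv and Qiao [1] estimated these parameters by least squares (LS). Following Jukić and Scitovski [3], they gave an existence theorem. They then computed an initial approximation by linearization and observed that the GD method improves it steadily. Since the LS problem is not convex, two questions remain:

(1) How far from the best fit can the GD method stop?

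(2) Does the answer depend on a good initial approximation?

Much of the work on these questions concerns data that are exactly a mixture with known widths. Jin et al. [4] showed that the likelihood can have bad local maxima. Zhou et al. [5] proved global convergence of an over-parameterized gradient method for well separated components, and global convergence of the EM iteration on the line with a known common width is established in [6]. For unknown widths, Giard et al. [7] proved local convergence of a penalized gradient method under a non-degeneracy assumption.

For general data, Chizat and Bach [8] showed that a flow of infinitely many components, initially spread over the parameter space, reaches a global minimum provided that it converges. Chizat [9] treated finitely many components with a sufficiently dense initialization. The work closest to ours is that of Javanmard, Mondelli and Montanari [10]. They fitted a concave function with many equal bumps of a prescribed small width and analysed a limiting porous medium equation; see also Craig et al. [11]. Hangelbroek and Ron [12] obtained approximation rates for free widths, by explicit construction rather than by descent.

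In this paper both questions are answered for a regularized LS problem in which the number of components is large and their weights are comparable. The widths are optimized, $I$ is finite, and the data need not be a mixture or concave. For example, take any frequency polygon through positive measurements. From almost every initial approximation, small-step GD converges to a fit with squared error

$$O\big(I^{-3/2}\ln^3(3I/\lambda)\big),$$

while no fit with comparable weights has squared error of order smaller than $I^{-3/2}$. The coefficient $\lambda$ of the width penalty may be any fixed negative power of $I$. All the components may start in one small region far from the data. We know of no earlier result of this kind for (1.1).

The proof rests on the heat equation. Because of it, stationarity in a width produces negative curvature in the corresponding location. At a stable point only logarithmically many components can therefore overlap, and this forces the residual to be nearly constant. Instability under the splitting of a component was studied by Fukumizu, Akaho and Amari [13]. A logarithmic bound on the number of components, for a different estimator and a different reason, is due to Polyanskiy and Wu [14].

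In Section 2 the LS problem is described. In Section 3 we prove an existence theorem and the main error estimate (Theorem 3.2). In Section 4 the estimate is applied to the GD method, and in Section 5 the result is compared with the best possible fit. Section 6 treats several variables, and conclusions are drawn in Section 7.

## 2. The least squares problem

After an affine change of $x$, the measured range is $[-1,1]$. The data are a curve $g$ satisfying

**(A)** $g\ge0$, $\int g=1$, $g=0$ outside $(-1,1)$, and $g$ has Lipschitz constant $L\ge1$.

For the sharpest results we also assume

**(B)** $g(x)\ge\mu(1-|x|)$ on $[-1,1]$ for some $\mu>0$.

Both conditions hold for a polygon through positive measurements, closed by a zero at each end and normalized.

Let $c_i>0$, $\sum c_i=1$, $0<\lambda\le1$ and $W(x)=\max(|x|-1,0)$. The function to be minimized is

$$E=\frac12\int_{\mathbb R}(f-g)^2\,dx+\int_{\mathbb R}Wf\,dx+\frac\lambda2\sum_{i=1}^Ic_i\delta_i^2 .\tag{2.1}$$

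The second term charges only for mass placed outside the measured range.

Fix $\rho\ge1$. The weights are called *comparable* if $c_{\max}\le\rho c_{\min}$, in which case $1/(\rho I)\le c_i\le\rho/I$. These are exactly the weights

$$c_i=\rho^{(\sin b_i)/2}\Big/\sum_j\rho^{(\sin b_j)/2},\qquad b\in\mathbb R^I.\tag{2.2}$$

With (2.2), $E$ is a real analytic function of $p=(a,\delta,b)\in\mathbb R^I\times(0,\infty)^I\times\mathbb R^I$.

Throughout we write

$$r=f-g,\qquad h=r+W,\qquad z_i=\frac{x-a_i}{\delta_i},\qquad \beta_i=\int h'\varphi_i'.$$

We have $\partial\varphi_i/\partial a_i=-\varphi_i'$, and the heat equation gives $\partial\varphi_i/\partial\delta_i=\delta_i\varphi_i''$. Integration by parts yields

$$\frac{\partial E}{\partial a_i}=c_i\int h'\varphi_i,\qquad \frac{\partial E}{\partial\delta_i}=c_i\delta_i(\lambda-\beta_i),\tag{2.3}$$

$$\sum_{i,j}\frac{\partial^2E}{\partial a_i\partial a_j}\xi_i\xi_j=\Big\|\sum_ic_i\xi_i\varphi_i'\Big\|_2^2-\sum_ic_i\beta_i\xi_i^2.\tag{2.4}$$

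A parameter vector is called *$\varepsilon$-stable* if the gradient of $E$ in $(a,\delta)$ has norm at most $\varepsilon$ and the form (2.4) is at least $-\varepsilon|\xi|^2$. Every local minimum is $0$-stable.

The letter $C$ denotes positive constants that depend only on $L$, on $\mu$ when (B) is assumed, and on $\rho$ when the weights are assumed comparable. We write $\psi^*$ for the uncentred Hardy–Littlewood maximal function of $\psi$, and use the inequality $\|\psi^*\|_2\le C\|\psi\|_2$ [15].

## 3. The existence theorem and the error theorem

**Theorem 3.1.** *Assume (A) and (2.2). Each set $\{E\le E_0\}$ is compact when $b$ is taken modulo $2\pi$. In particular $E$ attains its minimum.*

**Proof.** The three terms of (2.1) are nonnegative, $f\ge c_i\varphi_i$, and $W$ is convex. On this set we therefore have

$$\frac{c_i^2}{2\sqrt\pi\,\delta_i}\le\big(\|g\|_2+\sqrt{2E_0}\big)^2,\qquad c_i(|a_i|-1)\le E_0,\qquad \lambda c_i\delta_i^2\le2E_0.\tag{3.1}$$

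Since $c_i\ge1/(\rho I)$, the claim follows. □

The next theorem allows arbitrary positive weights. Put

$$\Lambda=\ln\frac3{\lambda c_{\min}},\qquad \kappa=c_{\max}\Lambda^2 .$$

**Theorem 3.2.** *Assume (A). There is $C_0=C_0(L)\ge4$ such that at every $\varepsilon$-stable point with $\varepsilon\le\lambda c_{\min}^2/C_0$,*

$$\|f-g\|_1+\|f-g\|_2^2\le C\kappa^{1/3}.\tag{3.2}$$

*If (B) also holds, then*

$$\|f-g\|_2^2\le C\kappa^{3/2},\qquad\|f-g\|_1\le C\kappa\Lambda,\qquad\|f-g\|_\infty\le C\kappa^{1/2}.\tag{3.3}$$

We fix such a point and prove five lemmas. The first three bound the overlap of the components.

**Lemma 3.3.** *If $C_0$ is large enough, then $\|f\|_\infty\le C$, $\delta_i\ge c_i/C$ and $\lambda/2\le\beta_i\le2\lambda$. Moreover,*

$$\Big\|\sum_iy_i\varphi_i'\Big\|_2^2\ge\frac\lambda4\sum_iy_i^2\qquad(y\in\mathbb R^I).\tag{3.4}$$

**Proof.** We have $1/\delta_i\le\sqrt{2\pi}\|f\|_\infty/c_i$, $I\le1/c_{\min}$ and $\varepsilon\le c_{\min}^2$. Hence (2.3) gives

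$$\|f'\|_2^2-\int g'f'-f(1)-f(-1)=\sum_ic_i\beta_i\le\lambda+\sum_i\frac\varepsilon{\delta_i}\le1+3\|f\|_\infty .$$

Also $\|f\|_\infty^{3/2}\le\frac32\int f^{1/2}|f'|\le\frac32\|f'\|_2$. Together these inequalities bound $\|f'\|_2$ and $\|f\|_\infty$, so $\delta_i\ge c_i/C$. The constants so far do not depend on $C_0$.

It follows that $|\beta_i-\lambda|\le\varepsilon/(c_i\delta_i)\le C\lambda/C_0\le\lambda/2$ for large $C_0$. By (2.4),

$$\Big\|\sum c_i\xi_i\varphi_i'\Big\|_2^2\ge\sum(c_i\beta_i-\varepsilon)\xi_i^2\ge\frac\lambda4\sum c_i\xi_i^2 .$$

Taking $\xi_i=y_i/c_i$ proves (3.4). □

The following lemma is stated in $\mathbb R^q$ for use in Section 6. Its constants depend only on $q$.

**Lemma 3.4.** *Let $F_1,\dots,F_K$ be first derivatives, in unit directions, of spherical normal densities on $\mathbb R^q$. Suppose that their centres lie within $\sigma$ of $x_0$ and their widths lie in $[\sigma,2\sigma]$. Then some unit vector $y\in\mathbb R^K$ satisfies*

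$$\Big|\sum_iy_iF_i(x)\Big|\le C\sigma^{-q-1}\exp(-K^{1/q}/C)\,e^{-|x-x_0|/\sigma}\qquad(x\in\mathbb R^q).$$

**Proof.** By scaling, assume $\sigma=1$ and $x_0=0$. The claim is trivial for $K\le8^q$. Otherwise let $n$ be the largest integer with $(8n)^q<K$.

For $|x|\le\sqrt n$, the entire function $t\mapsto F_i(tx)$ is bounded by $C\sqrt n\,e^{8n}$ on $|t|\le4$. By Cauchy's estimates, $F_i(x)$ differs from its Taylor polynomial of degree less than $8n$ by at most

$$C\sqrt n\,(e/4)^{8n}\le Ce^{-n}e^{-|x|}.$$

For $|x|>\sqrt n$ we have $|F_i(x)|\le Ce^{-|x|^2/16}\le Ce^{-n/32}e^{-|x|}$.

The $K$ Taylor polynomials lie in a space of dimension at most $(8n)^q$, so they satisfy a linear relation with a unit coefficient vector $y$. Since $\sum|y_i|\le\sqrt K$, the claim follows. □

**Lemma 3.5.** *For every $x$, $\ \sum_ic_ie^{-z_i^2/4}\le C\kappa$.*

**Proof.** Applying (3.4) to one component gives $\lambda/4\le1/(4\sqrt\pi\,\delta_i^3)$. Thus $c_{\min}/C\le\delta_i\le\lambda^{-1/3}$, and the widths fall into at most $C\Lambda$ dyadic classes $[\sigma,2\sigma)$.

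Suppose that $K$ components of one class have centres in an interval of length $2\sigma$. By (3.4) and Lemma 3.4,

$$\sqrt\lambda/2\le C\sigma^{-3/2}e^{-K/C},$$

so $K\le C\Lambda$. Summation over consecutive intervals shows that each class contributes at most $Cc_{\max}\Lambda$. □

Now put

$$M=\max\big(\sqrt\kappa,\ \sup r\big),\qquad d=g+M,\qquad H=1+(h')^* .$$

Then $f\le d$, $d\ge\sqrt\kappa$, and $d$ has Lipschitz constant $L$. Also $|f'|+|h'|\le CH$ almost everywhere. The next lemma is a local energy estimate of Caccioppoli type.

**Lemma 3.6.** *If $\ell\ge d(x_0)$, then*

$$\int_{x_0-\ell}^{x_0+\ell}H^2\le C\ell.\tag{3.5}$$

*Consequently, for every compact interval $J$ and $k=1,2$,*

$$\int_JH^2d^{-k}\le C\Big(\int_Jd^{-k}+\max_Jd^{1-k}\Big).\tag{3.6}$$

**Proof.** Let $\omega(x)=e^{-|x-x_0|/\ell}$. Since $f(x)\le\ell+L|x-x_0|$, we have $\int\omega^2f\le C\ell^2$ and $\|\omega f\|_2\le C\ell^{3/2}$. Define

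$$S=\{i:\delta_i\le\ell\},\qquad f_S=\sum_{i\in S}c_i\varphi_i,\qquad u=\sum_{i\in S}\omega(a_i)^2c_i\varphi_i .$$

For $i\in S$ we have $\omega(a_i)\le e\,\omega(x)$ on the interval $|z_i|\le1$, which carries more than half the mass of $\varphi_i$. Hence

$$\int h'u'=\sum_{i\in S}\omega(a_i)^2c_i\beta_i\le C\min\Big(1,\int\omega^2f\Big)\le C\ell.\tag{3.7}$$

Write $u'=\omega^2f_S'+\omega R$. For $i\in S$,

$$\frac{|\omega(a_i)^2-\omega(x)^2|}{\omega(x)}\le2\omega(a_i)\sinh\frac{|x-a_i|}\ell\le2\omega(a_i)\frac{\delta_i}\ell|z_i|e^{|z_i|}.$$

Since $|\varphi_i'|=|z_i|\varphi_i/\delta_i$, it follows that

$$|R|\le\frac C\ell\sum_{i\in S}\omega(a_i)c_i\delta_i^{-1}e^{-z_i^2/4}.$$

For $\psi\in L^2$, the integral $\int\delta_i^{-1}e^{-z_i^2/4}|\psi|$ is at most $C\psi^*(x)$ at every $x$ with $|x-a_i|\le\delta_i$. Averaging over these $x$ against $\varphi_i$ gives $\int|R\psi|\le C\ell^{-1}\int\omega f\psi^*$. By duality,

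$$\|R\|_2\le C\ell^{-1}\|\omega f\|_2\le C\sqrt\ell .$$

By Lemma 3.5, the components outside $S$ satisfy $|f'-f_S'|\le C\kappa/\ell^2\le C$. Hence $|f_S'-h'|\le C$, and (3.7) implies

$$\|\omega h'\|_2^2\le C\ell+C\sqrt\ell\,\|\omega h'\|_2 .$$

Thus $\int_{x_0-\ell}^{x_0+\ell}(h')^2\le C\ell$ for every $\ell\ge d(x_0)$.

To pass to $H$, split $h'$ into its parts inside and outside $[x_0-2\ell,x_0+2\ell]$. The maximal inequality handles the first part. An interval of length $s$ that meets both $[x_0-\ell,x_0+\ell]$ and the support of the second part has $s\ge\ell$ and lies in $[x_0-2s,x_0+2s]$. The mean of $|h'|$ over it is therefore at most $C$. This proves (3.5).

Finally, divide $J$ from left to right into intervals $[x,x+d(x)/(2L)]$, the last of which may be shorter. On each of them $d(x)/2\le d\le3d(x)/2$. By (3.5), each contributes at most $Cd(x)^{1-k}$ to the left side of (3.6). For all but the last, this is at most a constant times the integral of $d^{-k}$ over the interval. □

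The last lemma is a substitute, for finite $I$, for the equilibrium condition $fh'=0$ of the porous medium equation. Define

$$P(x)=\int_{-\infty}^xfh',\qquad V=h-\frac Pf .$$

**Lemma 3.7.** *We have $|P(+\infty)|\le\kappa$ and $|P|\le C\kappa H$. If $f\ge\gamma d$ on $J=[x,y]$ for some $\gamma>0$, then*

$$|h-V|\le C_\gamma\min\big(\sqrt\kappa,\ \kappa H/d\big)\quad\text{on }J,\tag{3.8}$$

$$|V(x)-V(y)|\le C_\gamma\kappa\Big(\int_Jd^{-2}+\max_Jd^{-1}\Big),\tag{3.9}$$

*where $C_\gamma$ also depends on $\gamma$.*

**Proof.** By (2.3), $\sum c_i|\int h'\varphi_i|\le I\varepsilon\le\kappa$. This gives the first bound.

If $x\le a_i$, then $\varphi_i$ increases on $(-\infty,x]$. There it is a positive superposition of indicators of intervals ending at $x$, so

$$\Big|\int_{-\infty}^x\varphi_ih'\Big|\le H(x)\int_{-\infty}^x\varphi_i\le H(x)e^{-z_i^2/2}.$$

If $x>a_i$, the same estimate holds for the integral over $[x,\infty)$, and we subtract that integral from $\int h'\varphi_i$. Summation and Lemma 3.5 give $|P|\le C\kappa H$.

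On $Q=[x,x+d(x)]$ we have $|P'|=f|h'|\le Cd(x)H$. By (3.5),

$$P(x)^2\le\frac1{|Q|}\int_QP^2+2\int_Q|PP'|\le C\kappa^2+C\kappa d(x)^2\le C\kappa d(x)^2 .$$

The two bounds on $P$ prove (3.8). Since $P'=fh'$, we have $V'=Pf'/f^2$. Thus $|V'|\le C_\gamma\kappa H^2d^{-2}$ on $J$, and (3.6) gives (3.9). □

**Proof of Theorem 3.2.** By Lemma 3.3, $\|r\|_1+\|r\|_\infty\le C$. We may therefore assume that $\kappa$ is smaller than any fixed constant.

*Step 1: the largest excess.* Suppose that $M>\sqrt\kappa$, and take $x$ with $r(x)=M$. Since $\int_{-1}^1r\le0$, there is $y_0\in[-1,1]$ with $r(y_0)\le0$. Moving from $x$ towards $y_0$, let $y$ be the first point at which $r=M/2$.

Let $J$ be the interval between $x$ and $y$, and let $s$ be the length of $J\setminus[-1,1]$. Then $f\ge d/2$ on $J$, and $W(x)-W(y)=s$. Lemma 3.7 gives

$$\frac M2+s=h(x)-h(y)\le C\sqrt\kappa+C\kappa\int_{-1}^1\frac{dt}{(g(t)+M)^2}+\frac{C\kappa}{M^2}\,s .$$

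Either $M^2\le C\kappa$, or the last term can be absorbed on the left. In all cases, including $M=\sqrt\kappa$,

$$M\le C\sqrt\kappa+C\kappa\int_{-1}^1\frac{dt}{(g(t)+M)^2}.$$

The integral is at most $2/M^2$, and under (B) it is at most $2/(\mu M)$. Therefore

$$M\le C\kappa^{1/3},\qquad\text{and}\qquad M\le C\sqrt\kappa\ \text{ under (B)}.\tag{3.10}$$

*Step 2: the mass outside the range.* By (3.5), some $x\in[1,1+M]$ has $H(x)\le C$. To the right of $1$ we have $f\le M$ and $h'=f'+1$. Hence

$$\int_x^\infty f=\tfrac12f(x)^2+P(+\infty)-P(x)\le CM^2 .$$

Also $\int_1^xf\le M^2$. By symmetry,

$$\int_{|x|>1}f\le CM^2.\tag{3.11}$$

Since $\int r=0$, we obtain $\|r\|_1=2\int\max(r,0)\le C(M+M^2)$. Together with (3.10) and $\|r\|_\infty\le C$, this proves (3.2).

*Step 3: no part of the curve is missed.* Assume (B). Then $d$ is comparable to $1-|x|+\sqrt\kappa$ on $[-1,1]$. Since $\|r\|_1\le C\sqrt\kappa$, some $x_0\in[-\frac12,\frac12]$ has $|r(x_0)|\le C\sqrt\kappa$.

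For a constant $A\ge1$ to be chosen, put $\Omega=\{x:1-|x|\ge A\sqrt\kappa\}$. For small $\kappa$ we have $[-\frac12,\frac12]\subset\Omega$ and $f(x_0)\ge g(x_0)/2$. Let $J$ be the maximal closed subinterval of $\Omega$ that contains $x_0$ and on which $f\ge g/2$.

On $J$ we have $f\ge\gamma d$, with $\gamma$ independent of $A$. Lemma 3.7 gives $|V(x_0)|\le C\sqrt\kappa$ and

$$|V(x)-V(x_0)|\le C\kappa/d(x),\qquad|r(x)|\le C_1\sqrt\kappa\qquad(x\in J),\tag{3.12}$$

again with constants independent of $A$.

Choose $A=\max(1,4C_1/\mu)$. Then $|r|\le g/4$ on $J$, so $J=\Omega$ by continuity and maximality. Outside $\Omega$ both $f$ and $g$ are at most $C\sqrt\kappa$. This proves the uniform bound in (3.3).

*Step 4: the integral bounds.* By (3.8) and (3.12), on $\Omega$ we can write $r=V(x_0)+r_1$ with $|r_1|\le C\kappa H/d$. Since $H\ge1$, (3.6) yields

$$\int_\Omega|r_1|\le C\kappa\ln(1/\kappa),\qquad\int_\Omega r_1^2\le C\kappa^{3/2}.$$

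By Step 3 and (3.11),

$$\int_{\mathbb R\setminus\Omega}|r|\le C\kappa,\qquad\int_{\mathbb R\setminus\Omega}r^2\le C\kappa^{3/2}.$$

The identity $\int r=0$ now gives $|V(x_0)|\le C\kappa\ln(1/\kappa)\le C\kappa^{3/4}$. Since $\ln(1/\kappa)\le\Lambda$, the remaining bounds in (3.3) follow. □

## 4. The GD method and the initial approximation

With the weights (2.2), the GD method on all $3I$ parameters is

$$p_{k+1}=p_k-\eta\nabla E(p_k).\tag{4.1}$$

Write $\Lambda_I=\ln(3I/\lambda)$.

**Theorem 4.1.** *Assume (A), and fix $I$, $\rho$, $\lambda$ and $E_0>0$.*

*(a) There is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and Lebesgue almost every $p_0$ with $E(p_0)<E_0$, the iteration (4.1) converges, and the limiting fit satisfies*

$$\|f-g\|_1+\|f-g\|_2^2\le C(\Lambda_I^2/I)^{1/3}.$$

*Under (B) it also satisfies*

$$\|f-g\|_2^2\le C\Lambda_I^3I^{-3/2},\qquad\|f-g\|_1\le C\Lambda_I^3I^{-1},\qquad\|f-g\|_\infty\le C\Lambda_II^{-1/2}.\tag{4.2}$$

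*The constants do not depend on $I$, $\lambda$, $E_0$, $\eta$ or $p_0$.*

*(b) If steps along directions of negative curvature are also allowed, a fit with the same bounds is reached from every $p_0$ with $E(p_0)<E_0$. The number of steps is at most $(CI(1+E_0)/\lambda)^C$.*

**Proof.** By (3.1), the quantities $|a_i|$, $\delta_i$ and $1/\delta_i$ are bounded on $\{E\le E_0\}$ by polynomials in $I$, $1/\lambda$ and $E_0$. The derivatives of $E$ up to order three are polynomially bounded in these quantities and $I$. Hence there is $B$, with

$$1\le B\le(CI(1+E_0)/\lambda)^C,$$

such that the ball of radius $1/B$ about any point of this set lies in the parameter domain, and the first three derivatives of $E$ have norm at most $B$ on the ball. Put $\eta_0=1/(2B^2)$. For $\eta\le\eta_0$, Taylor's formula gives

$$E(p_{k+1})\le E(p_k)-\tfrac\eta2|\nabla E(p_k)|^2.\tag{4.3}$$

(a) Convergence follows by the argument of Absil, Mahony and Andrews [16]. Let $E(p_k)\downarrow E_*$ and $e_k=E(p_k)-E_*$. If some $e_k=0$, the iteration stops by (4.3). Otherwise Theorem 3.1 and the Łojasiewicz inequality for analytic functions give $\theta\in(0,1)$ and $D$ such that $e_k^{1-\theta}\le D|\nabla E(p_k)|$ for large $k$. By concavity and (4.3),

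$$e_k^\theta-e_{k+1}^\theta\ge\theta e_k^{\theta-1}(e_k-e_{k+1})\ge\frac\theta{2D}|p_{k+1}-p_k|.$$

The path therefore has finite length and converges to a stationary point in $X=\{E<E_0\}$.

We next use a theorem of Lee et al. [17]. Let $T$ be a $C^1$ map of a manifold into itself whose differential is everywhere invertible. Then the initial points whose orbits converge to a fixed point at which $DT$ has an eigenvalue of modulus greater than one form a null set.

The map $T(p)=p-\eta\nabla E(p)$ sends $X$ into itself, and its differential is invertible because $\eta B<1$. For almost every $p_0$, the Hessian at the limit is thus positive semidefinite. The limit is then $0$-stable, and Theorem 3.2 applies with $\kappa\le C\Lambda_I^2/I$.

(b) Put $\varepsilon=\lambda/(C_0\rho^2I^2)$. If $|\nabla E|>\varepsilon$, take the step (4.1) with $\eta=\eta_0$. Otherwise, if the Hessian has an eigenvalue below $-\varepsilon$, move a distance $\varepsilon/B$ along a corresponding eigenvector. Choose its sign so that the linear term of Taylor's formula is nonpositive.

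Either step decreases $E$ by at least $\varepsilon^3/(4B^2)$. After at most $4B^2E_0/\varepsilon^3$ steps neither applies. The point reached is $\varepsilon$-stable, and Theorem 3.2 applies again. □

## 5. Comparison with the best fit

We now show that the first two bounds in (4.2) are optimal apart from the logarithms. The first is optimal for each individual curve, among fits with comparable weights.

**Theorem 5.1.** *Assume (A) and (B). Every mixture (1.1) with positive weights of sum one satisfies $\|f-g\|_2^2\ge c_{\min}^{3/2}/C$. Consequently the fits $f$ of Theorem 4.1 satisfy*

$$\|f-g\|_2^2\le C\Lambda_I^3\,\inf_{\tilde f}\|\tilde f-g\|_2^2,$$

*where $\tilde f$ ranges over all mixtures of $I$ normal functions with comparable weights.*

The infimum is that of the plain LS error, with neither penalty included.

**Proof.** Put $t=\sqrt{c_{\min}}$, $F(y)=f(-1+ty)/t$ and $G(y)=g(-1+ty)/t$. Then $\|f-g\|_2^2=t^3\|F-G\|_2^2$, and $F$ is a sum of normal densities with weights at least $1$. Moreover, $G=0$ for $y\le0$, and $\mu y\le G(y)\le Ly$ on $[0,1]$.

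We must bound $\|F-G\|_2$ from below, and may assume that it is less than $\frac12$. With $s=1/(4\sqrt L)$ we get

$$\int_{-2s}^{2s}F\le2Ls^2+\tfrac12\sqrt{4s}\le\tfrac58 .$$

A normal density has mass greater than $\frac58$ within one width of its centre. So no component of $F$ has both $|a|\le s$ and $\delta\le s$.

We claim that every other normal density $\varphi$ satisfies

$$|\varphi''(y)|\le C\int_{-s}^s\varphi\qquad(|y|\le s/4).\tag{5.1}$$

Put $k=|a-y|/\delta^2$, so that $|\varphi''(y)|\le(k^2+\delta^{-2})\varphi(y)$. If $|a|\le s<\delta$, then $k$ and $\delta^{-2}$ are bounded, and $\varphi$ varies by a bounded factor on $[-s,s]$. If $a>s$, then $\delta^{-2}\le4k/(3s)$, and $\varphi\ge e^{sk/8}\varphi(y)$ on $[s/2,s]$. The case $a<-s$ is symmetric. This proves (5.1).

Summing (5.1) gives $|F''|\le C$ on $[-s/4,s/4]$. For $\tau\le s/4$, the function $F$ is therefore within $C\tau^{5/2}$ of an affine function in $L^2(-\tau,\tau)$.

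The $L^2$ norms of an affine function on $(-\tau,0)$ and $(0,\tau)$ are comparable. Since $G$ vanishes on the first interval and is at least $\mu y$ on the second, its distance from every affine function is at least $\tau^{3/2}/C$. Hence $\|F-G\|_2\ge\tau^{3/2}/C-C\tau^{5/2}$, and a small fixed $\tau$ proves the first assertion.

The second assertion follows from (4.2), because comparable weights satisfy $c_{\min}\ge1/(\rho I)$. □

The $L^1$ bound is optimal over the class of curves, even against fits with unrestricted weights.

**Theorem 5.2.** *For every $I$ there is a curve satisfying (A) and (B), with $L=\frac43$ and $\mu=\frac12$, such that every sum (1.1) with real weights has $\|f-g\|_1\ge1/(18\pi^2I)$.*

**Proof.** On $[-1,1]$ take

$$g(x)=\tfrac43\min\big(\tfrac12,1-|x|\big)+\frac{\sin6\pi Ix}{6\pi I}\mathbf 1_{\{|x|\le1/2\}}.$$

Kalai, Moitra and Valiant [18] proved that a nonzero linear combination of $n$ normal densities with distinct widths has at most $2(n-1)$ zeros. Sign changes persist under small perturbations, and a constant is a locally uniform limit of multiples of wide normal densities. Hence $f-\frac23$ changes sign at most $2I$ times.

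It therefore keeps one sign on at least $I$ of the $3I$ periods of the sine. On each of these the error is at least the area $2/(6\pi I)^2$ of a half-wave. □

## 6. Data in several variables

The argument does not depend on the ordering of the real line. Let $\mathbb T=\mathbb R^q/\mathbb Z^q$, and let $g$ be a probability density on $\mathbb T$ with Lipschitz constant $L$ and $g\ge\mu>0$.

Let $N_i$ be the spherical normal density on $\mathbb R^q$ with centre $a_i$ and width $\delta_i$. Let $\varphi_i$ be its periodization, and put $f=\sum c_i\varphi_i$. No charge on outside mass is needed, and we take

$$E=\frac12\int_{\mathbb T}(f-g)^2+\frac\lambda2\sum_ic_i\delta_i^2 .$$

Constants now also depend on $q$.

**Theorem 6.1.** *At every point where $E$ is stationary in $(a,\delta)$ and has a positive semidefinite Hessian in $a$,*

$$\|f-g\|_{L^1(\mathbb T)}\le Cc_{\max}^{1/q}\Lambda^{q+1}.$$

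*With the weights (2.2), for each $E_0$ and every sufficiently small fixed step, the GD method converges from almost every point of $\{E<E_0\}$ to a fit with $L^1$ error at most $C\Lambda_I^{q+1}I^{-1/q}$.*

**Proof.** *Step 1: overlap.* Stationarity means that

$$\int\varphi_i\nabla r=0,\qquad\int\nabla r\cdot\nabla\varphi_i=\lambda.\tag{6.1}$$

Summing the second identity with the weights $c_i$ gives $\|\nabla f\|_2\le C$. Hence $\|f\|_2\le C$ by Poincaré's inequality. Since $\|\varphi_i\|_2^2\ge(4\pi\delta_i^2)^{-q/2}$, we get $\delta_i^{-q}\le Cc_{\min}^{-2}\le Ce^{2\Lambda}$.

The matrix $\int r\nabla^2\varphi_i$ has trace $-\lambda$, so it has a unit eigenvector $v_i$ with eigenvalue at most $-\lambda/q$. Moving the centres along these vectors gives, as in (3.4),

$$\Big\|\sum_iy_i\,v_i\cdot\nabla\varphi_i\Big\|_2^2\ge\frac\lambda q\sum_iy_i^2.\tag{6.2}$$

The Fourier series of $\varphi_i$ shows that $\|\nabla\varphi_i\|_2^2\le Ce^{-\delta_i^2}$ for $\delta_i\ge1$. Thus (6.2) implies $\delta_i\le C\sqrt\Lambda$.

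The periodization of $e^{-|x|/\sigma}$ is at most $C(1+\sigma)^q$. By (6.2) and Lemma 3.4, a ball of radius $\sigma$ in $\mathbb T$ therefore contains the centres of at most $C\Lambda^q$ components with widths in $[\sigma,2\sigma)$.

Put $\sigma_0=c_{\max}^{1/q}$ and

$$D(x)=\sum_ic_i\delta_i\sum_{k\in\mathbb Z^q}(1+|z_{ik}|)^qN_i(x+k),\qquad z_{ik}=\frac{x+k-a_i}{\delta_i}.$$

The widths $\delta_i\ge\sigma_0$ fall into at most $C\Lambda$ classes $[\sigma,2\sigma)$ with $\sigma=2^j\sigma_0$. A class with $\sigma\le1$ contributes at most $Cc_{\max}\Lambda^q\sigma^{1-q}\le C\sigma_0\Lambda^q$ to $D$. The classes with $\sigma>1$ together contribute at most $Cc_{\max}\Lambda^{q+1/2}$.

For $\delta_i<\sigma_0$, the terms with $|z_{ik}|^2\le8\Lambda$ contribute at most $C\sigma_0\Lambda^{q/2}f(x)$. The other terms contribute at most $C\sigma_0\sum c_i\delta_i^{-q}e^{-2\Lambda}\le C\sigma_0$. Altogether,

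$$D\le C\sigma_0\Lambda^{q+1}(1+f).\tag{6.3}$$

*Step 2: testing the first identity in (6.1).* We use the rotation argument of Maurey and Pisier [19]. Let $Z,Z'$ be independent standard normal vectors. Let $\psi$ be bounded with $\mathbb E\psi(Z)=0$, and let $w$ be smooth with bounded gradient. Differentiating $w(Z\cos\theta+Z'\sin\theta)$ and using rotation invariance gives

$$\mathbb E\,\psi(Z)w(Z)=-\int_0^{\pi/2}\mathbb E\big[\psi(Z\cos\theta-Z'\sin\theta)\,\nabla w(Z)\cdot Z'\big]\,d\theta .$$

Since $1-\cos\theta\le\sin\theta$, the ball of radius $j\sin\theta$ about $z\cos\theta$ lies in the ball of radius $(j+|z|)\sin\theta$ about $z$. Summing over the shells $j-1\le|Z'|<j$ gives

$$\mathbb E\big[|\psi(z\cos\theta-Z'\sin\theta)|\,|Z'|\big]\le C(1+|z|)^q\psi^*(z).$$

Rescale these relations to each $N_i$, and apply them to the coordinates of $\nabla r$, which have mean zero by (6.1). Summation over $i$ yields

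$$\Big|\int_{\mathbb T}f\,\nabla r\cdot w\Big|\le C\int_{\mathbb T}D\,|\nabla r|^*\,|\nabla w|.\tag{6.4}$$

By density, (6.4) holds for every periodic vector field $w$ with square integrable first derivatives.

*Step 3: the error.* Define $\Theta$ by $\Theta(t)=t$ for $t\ge-\mu/4$ and $\Theta'(t)=0$ for $t\le-\mu/2$, with $\Theta'$ continuous and affine in between. Then $\Theta(t)\ge t$, so the mean $m$ of $\Theta(r)$ is nonnegative.

Let $s=\operatorname{sign}(\Theta(r)-m)$ and $\zeta=\nabla\Delta^{-1}(s-\int s)$. The gradient of the Green function is integrable, so $\|\zeta\|_\infty\le C$. Parseval's identity gives $\|\nabla\zeta\|_2\le C$.

Take $w=\Theta'(r)\zeta/f$. On its support $f\ge\mu/2$, and therefore

$$(1+f)|\nabla w|\le C\big(|\nabla r|+|\nabla f|+|\nabla\zeta|\big).$$

By (6.3), (6.4) and the periodic maximal inequality,

$$\|\Theta(r)-m\|_1=\int\Theta(r)\operatorname{div}\zeta=-\int f\,\nabla r\cdot w\le C\sigma_0\Lambda^{q+1}.$$

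Where $r<0$ we have $|r|\le g\le C$, so $m-\Theta(r)\ge\min(|r|,\mu/4)\ge|r|/C$. Since $\|r\|_1=2\int_{r<0}|r|$, the first assertion follows.

The function $E$ is analytic, and its sublevel sets are compact modulo the periods in $a$ and $b$. The convergence argument of Theorem 4.1(a) therefore proves the second assertion. □

## 7. Conclusions

For the regularized problem (2.1) with comparable weights, the GD method needs no special initial approximation. Under (A) and (B), almost every start leads, with a small enough step, to a fit whose LS error is within a factor $O(\ln^3(3I/\lambda))$ of the best fit with such weights. With arbitrary positive weights, Theorem 3.2 shows that a stable fit can be poor only if some weight is at least of order $\Lambda^{-2}$.

These results concern the accuracy of the fitted curve, measured by the integrated error. They give no useful guarantee for a small fixed number of components such as $I=3$, and they do not identify the fitted components with physical sediment populations. The proofs require $\lambda>0$, although the error bounds depend on it only logarithmically. The unregularized problem and non-spherical components in several variables are not covered.
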